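# When Planning Is Tractable: Gaussian Active Search under Pool-Dependent Utility and Expected Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

In active search with pool-dependent utility, a query reveals one energy, but its reward depends on the completed pool. We show that Bayes-optimal planning can be approximated efficiently when the budget is met in expectation. We assume a Gaussian posterior on $n$ candidates whose smallest covariance eigenvalue is at least $\eta$ times its largest variance. Each label compares a candidate's energy with a 1-Lipschitz function of the other energies, which covers convex hulls with any number of elements, top-$K$ selection, and fixed thresholds. At every budget, our policy earns a $1-\varepsilon$ fraction of the optimal utility, up to an inverse-polynomial additive error. For fixed $\varepsilon$ and $\eta\ge 1/\mathrm{polylog}\,n$, its expected query count exceeds the budget by a factor that is an arbitrarily small power of $n$ in polynomial time, or polylogarithmic in quasi-polynomial time. The same bounds hold on every run when independent systems, each no larger than the budget, share that budget. For unrestricted pools, the hypergraph Dense-versus-Random conjecture rules out such a hard cap in polynomial time, even for two elements.

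## 1 Introduction

A stability calculation returns the energy of one structure. Whether that structure is a discovery depends on competitors that may never be evaluated. Anonymous (2026) formalized this as *active search with pool-dependent utility*. That work identifies the one-step Bayes rule, Delta-Hull, shows that repeating it can be arbitrarily suboptimal, and bounds its loss when no sequence of observations moves the posterior much. Its two-step rollout gains little on a materials benchmark.

This leaves open what to do when planning does matter. A short rollout cannot see information that pays off many queries later, and the exact recursion is exponential. For general priors accessed through marginal probabilities, no efficient policy has a constant approximation ratio, even when labels are observed (Jiang et al., 2017). We ask whether the structure used in practice, a Gaussian posterior and a margin-based label, allows an efficient policy to compete with planning of unlimited depth.

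We prove three results. First, when the posterior has an independent residual component, such a policy exists at every expected budget. Its query overhead does not depend on the number of elements, the horizon, or the pattern of correlations. It also obeys a hard cap when the budget is shared by independent systems no larger than that budget. Second, fixed-horizon lookahead can lose a factor of order $\sqrt n$ in the same model. Third, under a conjecture about dense subhypergraphs, a hard cap on an unrestricted pool defeats every polynomial-time planner, even one given any fixed power of the budget.

## 2 Active Search under Margin-Based Utility

### 2.1 Feedback, labels, and posterior

The pool is $\{1,\dots,n\}$, the energies are $E\sim\mathcal N(\bar E,\Sigma)$, and querying $x$ reveals $E_x$. We make two assumptions.

**(A1) Margin labels.** The terminal label is
$$Y_x(e)=\mathbf 1\{e_x\le \ell_x(e_{-x})\},\tag{1}$$
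where $\ell_x$ is real-valued and 1-Lipschitz in the maximum norm.

For hull membership, $\ell_x$ is the lowest energy of a mixture of other candidates and reference phases at the composition of $x$, plus a tolerance. It is a minimum of convex combinations, so it is 1-Lipschitz in any dimension (Anonymous, 2026, Lemma 1). For top-$K$ selection, $\ell_x$ is the $K$th smallest competing energy. A constant $\ell_x$ gives ordinary Gaussian active search.

**(A2) Residual variance.** For some $\sigma>0$ and $\eta\in(0,1]$,
$$\Sigma\succeq\eta\sigma^2I,\qquad \Sigma_{xx}\le\sigma^2\ \text{ for all }x.\tag{2}$$

This holds for any Gaussian process plus an independent residual of variance $\eta\sigma^2$, where $\sigma^2$ bounds the total variance. The transport posterior of Anonymous (2026) has this form.

Both assumptions survive conditioning with the same constants, because the posterior precision matrix is a principal submatrix of $\Sigma^{-1}$ and conditioning cannot increase a variance.

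### 2.2 Budgets and scope

A policy $\pi$ queries distinct candidates adaptively and may randomize or stop. For its queried set $S_\pi$, write
$$T(\pi)=\mathbb E\sum_{x\in S_\pi}Y_x(E),\qquad c(\pi)=\mathbb E|S_\pi|.$$
Let $V_B^\star$ be the supremum of $T(\pi)$ subject to $|S_\pi|\le B$ on every run. Let $\bar V_B\ge V_B^\star$ be the supremum subject to $c(\pi)\le B$.

A *campaign* is a pool divided into systems with independent energies. Each label depends only on its own system, and each system satisfies (A1) and (A2) with a common $\eta$.

Running times count real arithmetic operations, Gaussian draws, and evaluations of $Y$ on simulated energy vectors. For a hull, each label is evaluated by a linear program. No policy observes a real label.

## 3 Conditions for Efficient Planning

**Expected and shared budgets.** The main result trades computation against queries through an integer depth $r$.

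**Theorem 1 (Planning at every budget).** *Let $1\le B\le n$, $r\ge1$, $\varepsilon\in(0,\frac12]$, and $\delta\in(0,1)$. For a universal constant $K$, put*
$$A=\frac{K\,r^4}{\varepsilon^2\eta^3}\Big(\frac{n}{\varepsilon\delta}\Big)^{2/r}\ln^6\frac{2nr}{\varepsilon\delta}.\tag{3}$$
*Each of the following policies runs in time $(2nr/(\eta\varepsilon\delta))^{O(r)}$.*

*(a) Under (A1) and (A2), there is a policy with $T\ge(1-\varepsilon)\bar V_B-\delta$ and $c\le AB$.*

*(b) In a campaign whose systems have at most $B$ candidates each, there is a policy with $T\ge(1-\varepsilon)\bar V_B-\delta$ that never exceeds $AB$ queries.*

*(c) In a campaign whose systems have at most $B/2$ candidates each, there is a policy with $T\ge(\bar V_B-\delta)/A$ that never exceeds $B$ queries.*

Take $\varepsilon$ constant, $\delta=1/\mathrm{poly}(n)$, and $\eta\ge1/\mathrm{polylog}\,n$. Constant $r$ gives polynomial time and $A=n^{O(1/r)}$. Taking $r=\lceil\ln n\rceil$ gives quasi-polynomial time and $A=\mathrm{polylog}\,n$. Section 4 constructs the policy, and all proofs are in Appendix A.

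**Fixed-horizon lookahead.** The $b$-step policy takes the first action of an optimal plan for the next $b$ queries. The case $b=1$ is the Delta-Hull rule.

**Proposition 1 (Polynomial loss of lookahead).** *For every fixed $b$, there are arbitrarily large fixed-threshold instances with $\eta=\Omega(1/\log^2n)$ on which some policy has $T/c=\Omega(1)$, while the $b$-step policy has $T/c=O(b/\sqrt n)$ under any stopping rule.*

**Hard budgets.** We use the following consequence of Conjecture 1.5 of Chlamtáč et al. (2017), read for randomized algorithms in our computational model. It corresponds to log-densities $t-3/2$ and $t-2$.

**Hypothesis DvR.** *Fix an integer $t\ge4$ and $\gamma\in(0,\frac12)$, and let $k=\lceil\nu^\gamma\rceil$. No polynomial-time algorithm distinguishes, with probability $1-o(1)$, between two kinds of $t$-uniform hypergraph on $\nu$ vertices:*

- *random: each edge is present independently with probability $\nu^{-1/2}$;*
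- *dense: the hypergraph is arbitrary, except that some $k$ vertices span at least $k^{t-2}$ edges.*

**Theorem 2 (Hard caps are intractable).** *Assume DvR and fix an integer $C\ge1$. Consider two-element hull instances with fixed reference phases, which may include compounds, and with $\eta\ge1/(2\ln n)$. No polynomial-time planner always makes at most $B^C$ queries and earns at least $V_B^\star/B^C-1/n$ on all such instances. This remains true for $B\ge n^{c_0}$, where $c_0>0$ depends only on $C$.*

Under DvR, the expectation in Theorem 1(a) therefore cannot be replaced by a hard cap.

**Proof intuition.** Vertices are latent factors that can be probed, and each edge offers a small chance of a discovery once all its factors are known. Under a hard cap, the planner must find a dense subhypergraph of prescribed size. Under an expected budget, only discoveries per query matter, and the size constraint disappears.

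## 4 Policy and Analysis

Write $E=\bar E+U\xi$ with $\xi\sim\mathcal N(0,I_n)$, and let $u_x$ be row $x$ of $U$. We regard $Y$ as a function of $\xi$. Fix a price $\lambda\in(0,1]$ and set
$$L=\ln\frac{100n^2r}{\lambda},\quad s=\frac{\eta}{256rL^2},\quad d=\Big\lceil\frac Ls\Big\rceil,\quad \mu=\frac{\lambda}{1024r^2},\quad \kappa=1+\frac d{\eta s}.\tag{4}$$
In this section, $n$ may be any upper bound on the pool size. The same parameters then apply to every posterior and to every system of a campaign.

**The yield norm.** Let $f=(f_x)$ assign a bounded weight to each candidate in each world. Define
$$\|f\|^2=\mathbb E\sum_x f_x(\xi)^2,\qquad \|f\|_*^2=\sup_{\pi:\,c(\pi)>0}\frac{\mathbb E\sum_{x\in S_\pi}f_x(\xi)^2}{c(\pi)}.\tag{5}$$
Thus $\|Y\|_*^2$ is the best attainable number of discoveries per query. As a supremum of $L^2$ seminorms, $\|\cdot\|_*$ obeys the triangle inequality. Conditioning on a policy's randomness shows that deterministic policies suffice in (5). Those have $c\ge1$, so $\|f\|_*\le\|f\|$.

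**Noisy execution.** For $u>0$, let $\tilde\xi=e^{-u}\xi+\sqrt{1-e^{-2u}}\,\zeta$ with an independent standard Gaussian $\zeta$. The Ornstein–Uhlenbeck semigroup is $P_uf(\xi)=\mathbb E[f(\tilde\xi)\mid\xi]$. Let $\pi^{(u)}$ draw $\zeta$ privately and run $\pi$ on the energies $\bar E+U\tilde\xi$. This is a legal policy, because coordinate $x$ of that vector is computable from $E_x$ and $\zeta$.

**Lemma 1 (Smoothing is implementable).** *We have $c(\pi^{(u)})=c(\pi)$ and $T(\pi^{(u)})=\mathbb E\sum_{x\in S_\pi}P_uY_x$. Moreover, $\|P_uf\|_*\le\|f\|_*$.*

**Lemma 2 (Margins preserve yield).** *If $\|Y\|_*^2>\lambda$, then $\|P_{rs}Y\|_*\ge\sqrt\lambda/4$.*

**The influence index.** Let $f$ have coordinates in $[0,1]$ and put $g=P_sf$. At history $h$, project $u_x$ orthogonally to the queried rows and normalize the result to a unit vector $v_x$. For unqueried $x$, define
$$I_h(x)=\mathbb E\Big[g_x(\xi)^2+\frac d\eta\sum_y\big(\partial_{v_x}g_y(\xi)\big)^2\ \Big|\ h\Big].\tag{6}$$
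The first term measures the candidate's own weight. The second measures how its energy affects the weights of the whole pool. Although the index involves no search over futures, it bounds policies of every depth. Let $g_{>d}$ denote the part of the Hermite expansion of $g$ above degree $d$.

**Lemma 3 (Index bound on adaptive policies).** *Every deterministic policy satisfies*
$$\mathbb E\sum_{x\in S_\pi}g_x^2\le3\,\mathbb E\sum_{x\in S_\pi}I_\varnothing(x)+3\|g_{>d}\|^2.$$

The *index policy* $\rho[f]$ first queries the lowest-numbered candidate. At each later history, it estimates all indices to within $\mu$. It queries the candidate with the largest estimate if that estimate is at least $2\mu$, and otherwise stops. It uses enough samples that a run contains an inaccurate estimate with probability at most $\mu/n$ (Appendix A.3).

**Lemma 4 (Cost and residual yield).** *Let $q_x(\xi)=\Pr(x\in S_{\rho[f]}\mid\xi)$. With products taken coordinatewise,*
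$$c(\rho[f])\le2+\kappa\|f\|^2/\mu,\qquad \|(1-q)P_sf\|_*\le4\sqrt\mu.$$

**Peeling.** The index policy leaves little that any planner could collect cheaply. However, it may spend many queries on behalf of weight that it never collects. We remove that weight and repeat:
$$f^0=Y,\qquad \rho_i=\rho[f^i],\qquad f^{i+1}=q^i\,P_sf^i\qquad(0\le i<r),\tag{7}$$
where $q^i$ is the function $q$ for $\rho_i$. The removal depends on the world, so a candidate can be kept in just those worlds where it is cheap to find. Smoothing at each step controls the derivatives of these increasingly complicated weights. Put
$$\theta=\frac{\mu}{4(\kappa+1)}\Big(\frac{\lambda}{64n}\Big)^{1/r}.$$

**Lemma 5 (Peeling finds a productive policy).** *If $\|Y\|_*^2>\lambda$, then one of the policies $\pi_i=\rho_i^{((i+1)s)}$, $0\le i<r$, has $T(\pi_i)\ge4\theta\,c(\pi_i)$.*

**Algorithm 1** Influence peeling $\pi_\lambda$ at price $\lambda$

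1. If no candidate remains, stop. Otherwise, form $\pi_0,\dots,\pi_{r-1}$ for the unqueried candidates under the current posterior.
2. By simulation, estimate every $T(\pi_i)-3\theta c(\pi_i)$ to within $\theta$, with total failure probability at most $\lambda/(8n^3)$.
3. If all estimates are negative, stop.
4. Run a policy with a nonnegative estimate on the real pool, condition on the revealed energies, and return to step 1.

**Proposition 2 (Planning at a query price).** *Assume (A1) and (A2), and let $\alpha=K_0r^4L^5\eta^{-3}(n/\lambda)^{1/r}$ for a sufficiently large universal constant $K_0$. Algorithm 1 runs in time $(2nr/(\eta\lambda))^{O(r)}$ and satisfies*
$$T(\pi_\lambda)\ge\sup_\pi\{T(\pi)-2\lambda c(\pi)\},\qquad c(\pi_\lambda)\le\frac\alpha\lambda T(\pi_\lambda)+\frac1{8n}.\tag{8}$$

Theorem 1 follows by trying a geometric sequence of prices.

## 5 Related Work

Garnett et al. (2012) showed that a shorter lookahead can be arbitrarily worse than a longer one, and Proposition 1 is an example in that spirit. Jiang et al. (2017; 2019) proved inapproximability for general label models. For Gaussian-process rewards, Vanchinathan et al. (2015) obtained additive regret bounds in terms of information gain. Anonymous (2026) introduced the pool-dependent objective and the margin property that we adopt as (A1). We know of no earlier multiplicative guarantee against the Bayes-optimal utility that holds at every expected budget for this model.

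Bounding adaptive algorithms by influences originates with O'Donnell et al. (2005). Blanc et al. (2020) choose queries by noise-smoothed influences, and Blanc et al. (2021) use influences for priced queries. Those works approximate one Boolean function of independent inputs to additive error. Here the optimum may collect a vanishing fraction of the pool's discoveries, and the policy must find which fraction is affordable.

Several steps adapt known ideas. The top-degree orthogonality argument in Lemma 3 comes from the proof of Theorem 1.8 of Schramm & Steif (2010). The comparison of a subspace with individual measurements through a smallest eigenvalue follows Das & Kempe (2011). Iteration (7) is analogous to peeling for densest subgraphs (Charikar, 2000; Bahmani et al., 2012), and optimizing reward per query echoes Gittins (1979). The new step is to peel world-dependent weights in the yield norm, with smoothing that a policy can implement. The hardness assumption belongs to the log-density framework of Bhaskara et al. (2010).

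## 6 Conclusion

For margin labels and Gaussian posteriors with residual variance, hidden and pool-dependent rewards do not prevent approximately optimal planning. The form of the budget is decisive. Expected budgets and budgets shared across small independent systems admit efficient approximation, while a hard cap on an unrestricted pool does not under DvR.

The guarantees are asymptotic. The factor (3) is too large to say anything about six queries in a pool of a few dozen candidates, and we report no experiments. It remains open whether the dependence on $\eta$ can be removed and whether polylogarithmic overhead is attainable in polynomial time.

## A Proofs

We use two standard Gaussian facts. First, $P_u$ multiplies the degree-$k$ Hermite component of a function by $e^{-uk}$, and a degree-$k$ component $\varphi$ has $\mathbb E|\nabla\varphi|^2=k\|\varphi\|^2$. Second, let $W$ be the span of the rows that a policy has queried. Given its history and private randomness, the projection $\Pi_W\xi$ is known and $\Pi_{W^\perp}\xi$ is standard Gaussian on $W^\perp$. The second fact follows by induction on the queries.

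### A.1 Smoothing

*Proof of Lemma 1.* The pair $(\xi,\tilde\xi)$ is exchangeable, so the costs agree. Conditioning on $\tilde\xi$ gives, for every bounded $\varphi$,
$$\mathbb E\sum_{x\in S_{\pi^{(u)}}}\varphi_x(\xi)=\mathbb E\sum_{x\in S_\pi}P_u\varphi_x(\xi).$$
Taking $\varphi=Y$ gives the utility identity. Taking $\varphi=f^2$ and using $(P_uf)^2\le P_u(f^2)$ gives the contraction. □

*Proof of Lemma 2.* Choose a deterministic $\pi$ with $T:=T(\pi)>\lambda c(\pi)\ge\lambda$. Let $m_x=\ell_x(E_{-x})-E_x$ and $\Delta=\sigma\sqrt\eta/(8\sqrt L)$.

The event $x\in S_\pi$ is determined by $E_{-x}$, since one can run $\pi$ until it requests $x$ or stops. Given $E_{-x}$, the energy $E_x$ is Gaussian with variance $1/(\Sigma^{-1})_{xx}\ge\eta\sigma^2$. Write $\Pr(m_x\ge0\mid E_{-x})=\Phi(z)$. Then $\Pr(m_x\ge2\Delta\mid E_{-x})\ge\Phi(z-a)$, where $a=1/(4\sqrt L)\le1/8$. We claim that
$$\Phi(z-a)\ge\tfrac12\big(\Phi(z)-e^{-L}\big).$$
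For $z\le-\sqrt{2L}$, the right side is nonpositive. For larger $z$, the Mills bound $(\ln\Phi)'(y)\le1+\max\{0,-y\}$ gives
$$\ln\Phi(z)-\ln\Phi(z-a)\le a(1+a+\sqrt{2L})<\ln2.$$
This proves the claim. Hence the expected number of queried candidates with $m_x\ge2\Delta$ is at least $T/2-ne^{-L}/2$.

Let $\tilde E$ be the noisy energy vector at level $rs$. Each coordinate of $\tilde E-E$ is a centered Gaussian of variance at most $2rs\sigma^2$, so
$$\Pr(\|\tilde E-E\|_\infty>\Delta)\le2n\exp\big(-\Delta^2/(4rs\sigma^2)\big)=2ne^{-L}.$$
Outside this event, (A1) shows that $m_x\ge2\Delta$ implies $Y_x(E)=Y_x(\tilde E)=1$. Therefore
$$\mathbb E\sum_{x\in S_\pi}Y_x\,P_{rs}Y_x\ge T/2-3n^2e^{-L}\ge T/4.$$
By Cauchy–Schwarz, $\mathbb E\sum_{x\in S_\pi}(P_{rs}Y_x)^2\ge T/16>\lambda c(\pi)/16$. □

### A.2 The index and peeling

*Proof of Lemma 3.* Let $g^{[k]}$ be the degree-$k$ component of $g$. Put $G=\sum_y\mathbb E[\nabla g_y\nabla g_y^\top]$, and define $G_k$ in the same way from $g^{[k]}$. Orthogonality gives $G=\sum_kG_k$.

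For a fixed subspace $W$, let $R_W$ average a function over its $W$-coordinates. In an orthonormal basis adapted to $W\oplus W^\perp$, expand $g^{[k]}=\sum_{|\beta|=k}a_\beta H_\beta$ in normalized Hermite polynomials. The operator $R_W$ keeps exactly the terms whose degree $|\beta_W|$ in the $W$-coordinates is zero. Thus
$$\|g^{[k]}\|^2-\|R_Wg^{[k]}\|^2\le\sum_\beta|\beta_W|\,|a_\beta|^2=\operatorname{tr}(\Pi_WG_k).\tag{A.1}$$
For any fixed value of $\Pi_W\xi$, the difference $g^{[k]}-R_Wg^{[k]}$ is a polynomial of degree less than $k$ in $\Pi_{W^\perp}\xi$. It is therefore orthogonal to $R_Wg^{[k]}$ under the Gaussian measure on $W^\perp$.

Now let $W$ be the random span of the rows queried by $\pi$, and let $h$ be the final history. The orthogonality just noted gives
$$\mathbb E\big[|g^{[k]}|^2\mid h\big]=\|R_Wg^{[k]}\|^2+\mathbb E\big[|g^{[k]}-R_Wg^{[k]}|^2\mid h\big],$$
where the middle norm is computed with $W$ held fixed. Taking expectations and applying (A.1),
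$$\mathbb E|g^{[k]}-R_Wg^{[k]}|^2\le\mathbb E\operatorname{tr}(\Pi_WG_k).$$
The difference vanishes for $k=0$. Cauchy–Schwarz over $k=1,\dots,d$ then yields
$$\mathbb E|g_{\le d}-R_Wg_{\le d}|^2\le d\,\mathbb E\operatorname{tr}(\Pi_WG).\tag{A.2}$$

At the empty history, $v_x=u_x/|u_x|$. The Gram matrix of these vectors is the correlation matrix of $E$, which dominates $\eta I$ by (A2). The matrix $\sum_{x\in S_\pi}v_xv_x^\top$ has range $W$, and its nonzero eigenvalues are those of a principal submatrix of this Gram matrix. It therefore dominates $\eta\Pi_W$, and
$$\operatorname{tr}(\Pi_WG)\le\eta^{-1}\sum_{x\in S_\pi}v_x^\top Gv_x.\tag{A.3}$$

Finally, $R_Wg_{\le d}$ depends only on $\Pi_{W^\perp}\xi$, and both averaging and truncation contract $L^2$. Hence
$$\mathbb E\big[(R_Wg_{\le d})_x^2\mid h\big]\le\mathbb Eg_x^2.\tag{A.4}$$
Write $g=R_Wg_{\le d}+(g_{\le d}-R_Wg_{\le d})+g_{>d}$. Bound each squared coordinate by three times the sum of the three squares, sum over $S_\pi$, and apply (A.2)–(A.4). □

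*Proof of Lemma 4.* Write $\rho=\rho[f]$. Along any run, the directions $v_{x_j}$ of its successive queries are orthonormal. The tower property and Bessel's inequality give
$$\mathbb E\sum_jI_{h_{j-1}}(x_j)\le\|g\|^2+\frac d\eta\sum_y\mathbb E|\nabla g_y|^2\le\kappa\|f\|^2,$$
where the last step uses $ke^{-2sk}\le1/s$. When the estimates are accurate, every query after the first has index at least $\mu$. Inaccurate runs contribute at most $n\cdot\mu/n\le1$ expected queries. This proves the cost bound.

For the residual, fix a deterministic $\pi$ with $c(\pi)\ge1$, and run $\pi$ and $\rho$ in the same world. Since $(1-q_x)^2\le1-q_x$,
$$\mathbb E\sum_{x\in S_\pi}(1-q_x)^2g_x^2\le\mathbb E\sum_{x\in S_\pi\setminus S_\rho}g_x^2.\tag{A.5}$$
Condition on the randomness and final history $h$ of $\rho$. With the known answers filled in, $\pi$ is a deterministic policy on the remaining candidates, whose posterior satisfies (A2). The proof of Lemma 3 applies to any bounded smooth function with bounded gradient. Apply it to the restriction of $g$ to this posterior.

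The resulting indices are at most $I_h(x)$. These are all at most $3\mu$, except on an event of probability at most $\mu/n$, which contributes at most $\mu$ to (A.5). The restriction of $g_{\le d}$ still has degree at most $d$, so the squared tail of the restricted function is at most $\mathbb E[|g_{>d}|^2\mid h]$. Its mean is at most $ne^{-2sd}\le ne^{-2L}\le\mu$.

Thus (A.5) is at most $9\mu c(\pi)+3\mu+\mu\le16\mu c(\pi)$. □

*Proof of Lemma 5.* By Lemma 4, $P_sf^i=f^{i+1}+w^i$ with $\|w^i\|_*\le4\sqrt\mu$. Iterating this identity gives
$$P_{rs}Y=f^r+\sum_{i=0}^{r-1}P_{(r-1-i)s}\,w^i.$$
Lemmas 1 and 2 and the triangle inequality imply
$$\sqrt\lambda/4\le\|f^r\|_*+4r\sqrt\mu\le\|f^r\|+\sqrt\lambda/8.$$
Hence $n\ge\|f^0\|^2\ge\dots\ge\|f^r\|^2\ge\lambda/64$, and some $i<r$ satisfies
$$\|f^{i+1}\|^2\ge(\lambda/(64n))^{1/r}\|f^i\|^2.\tag{A.6}$$
Since $\|f^i\|^2\ge\lambda/64\ge2\mu$, Lemmas 1 and 4 give $c(\pi_i)\le(\kappa+1)\|f^i\|^2/\mu$. By induction, $0\le f^i\le P_{is}Y\le1$. Lemma 1 therefore gives
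$$T(\pi_i)=\mathbb E\sum_xq^i_x\,P_{(i+1)s}Y_x\ge\mathbb E\sum_xf_x^{i+1}\ge\|f^{i+1}\|^2.$$
Combining these two bounds with (A.6) proves the claim. □

### A.3 Execution and running time

A *sampler* for $f$ takes a world $\xi$ and returns a random vector with coordinates in $[0,1]$ and mean $f(\xi)$. Gaussian integration by parts gives
$$\partial_vP_sf(\xi)=(e^{2s}-1)^{-1/2}\,\mathbb E\big[\langle v,\zeta\rangle f(\tilde\xi)\mid\xi\big].$$
To estimate $I_h(x)$, draw a world from the posterior at $h$. Perturb it at level $s$ with independent noises $\zeta,\zeta'$, and let $F,F'$ be independent sampler outputs at the two perturbed worlds. Then
$$F_xF_x'+\frac{d}{\eta(e^{2s}-1)}\langle v_x,\zeta\rangle\langle v_x,\zeta'\rangle\langle F,F'\rangle$$
has mean $I_h(x)$ and second moment at most $\kappa^2n^2$. A median of means with $O(\kappa^2n^2\mu^{-2}\ln(n/\mu))$ samples has error at most $\mu$, except with probability $\mu/n^3$. A run needs at most $n^2$ estimates, which gives the accuracy required of $\rho[f]$.

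Evaluating $Y$ is a sampler for $f^0$. To sample $f^{i+1}(\xi)$, simulate $\rho_i$ in world $\xi$. Multiply the indicator of its queried set by an independent sample of $f^i$ at a perturbation of $\xi$. This sampler is exactly unbiased, because $q^i$ was defined for the implemented randomized policy.

Each level makes $(2nr/(\eta\lambda))^{O(1)}$ calls to the level below. By Hoeffding's inequality, step 2 of Algorithm 1 needs a number of simulations of the same form. Every executed stage queries a new candidate, so step 2 is reached at most $n$ times. The total time is $(2nr/(\eta\lambda))^{O(r)}$.

### A.4 Prices and budgets

*Proof of Proposition 2.* The running time was proved above. From (4), $\lambda/(2\theta)\le\alpha$ for a suitable $K_0$. The expected number of stages with an inaccurate estimate in step 2 is at most $\lambda/(8n^2)$.

At an accurate stage, the executed policy has $T\ge3\theta c-\theta\ge2\theta c$ under the current posterior, since $c\ge1$. Stages query disjoint sets, so their expected utilities and costs add. Inaccurate stages cost at most $n$ each. This proves the second inequality in (8).

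If the algorithm stops at an accurate stage, no $\pi_i$ has $T\ge4\theta c$, because its estimate would be nonnegative. By Lemma 5, the remaining instance has $\|Y\|_*^2\le\lambda$. Run any deterministic nonempty policy $\pi$ in the same world. Its expected utility outside $S_{\pi_\lambda}$ is at most
$$\lambda c(\pi)+n\cdot\frac{\lambda}{8n^2}\le2\lambda c(\pi).$$
This proves the first inequality for deterministic policies. Averaging extends it to randomized ones. □

*Proof of Theorem 1.* Write $V=\bar V_B\le B$. The cost bounds below hold for every instance, and for the utility bounds we may assume $V\ge\delta$. Let $\Lambda$ be the set of powers of two in $[\varepsilon\delta/(16n),1]$, and take $\alpha$ at its smallest element. Some $\lambda^\star\in\Lambda$ satisfies
$$\frac{\varepsilon V}{16B}\le\lambda^\star\le\frac{\varepsilon V}{8B}.$$
When several prices are tried, each run starts from the original prior, and repeated queries are answered from memory. The total utility is then at least that of any one run.

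*(a)* Let $Q=32\alpha B/\varepsilon$. For each $\lambda\in\Lambda$, compute an estimate $\hat c$ of $c(\pi_\lambda)$ to within $1$, with failure probability at most $\varepsilon/(4n)$. Run $\pi_\lambda$ with probability $Q/\max\{Q,\hat c\}$. Each price costs at most $Q+2$ expected queries.

Suppose the estimate for $\lambda^\star$ is accurate. If $\hat c\le Q$, then (8) gives utility at least $V-2\lambda^\star B\ge(1-\varepsilon/4)V$. Otherwise, it gives utility at least
$$\frac Q{\hat c}\cdot\frac{\lambda^\star}\alpha(\hat c-2)\ge\frac{Q\lambda^\star}{2\alpha}\ge V.$$
The overall utility is at least $(1-\varepsilon/4)^2V\ge(1-\varepsilon)V$.

*(b)* For a price $\lambda$ and a threshold $Q\ge1/(2\varepsilon)$, visit the systems in a fixed order. Run $\pi_\lambda$ to completion on the next system whenever this pass has so far made fewer than $Q$ queries.

Let $T_j$ and $c_j$ be the utility and cost of $\pi_{\lambda^\star}$ on system $j$, and let $a_j$ be the probability that this system is started. That event is independent of system $j$. The pass therefore has utility $\sum_ja_jT_j$ and cost $\sum_ja_jc_j$. Any policy for the campaign induces a randomized policy on system $j$, which simulates the other systems. Summing (8) over systems gives $\sum_jT_j\ge(1-\varepsilon/4)V$.

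If every $a_j\ge1-\varepsilon/2$, the utility is at least $(1-\varepsilon)V$. Otherwise, the pass reaches $Q$ queries with probability more than $\varepsilon/2$, and (8) gives utility at least $(\lambda^\star/\alpha)(\varepsilon Q/2-1/8)$. In both cases,
$$T\ge\min\Big\{(1-\varepsilon)V,\ \frac{\varepsilon^2Q}{64\alpha B}V\Big\}.\tag{A.7}$$
Take $Q=64\alpha B/\varepsilon^2$ and make one pass for each price. This uses at most $|\Lambda|(Q+B)$ queries.

*(c)* Make one pass with $\varepsilon=1/2$, $Q=B/2\ge1$, and a uniformly random price. It uses at most $B$ queries. By (A.7), it earns at least $V/(512\alpha|\Lambda|)$.

In all three cases, substituting $\alpha$ and $|\Lambda|=O(\ln(2n/(\varepsilon\delta)))$ gives (3). □

### A.5 Failure of fixed-horizon lookahead

*Proof of Proposition 1.* Let $k$ be large and define $\tau$ by $1-\Phi(\tau)=1/k$. Form $k$ groups of $k$ candidates with scores $X_{ij}=\xi_i+\zeta_{ij}/(10\tau^2)$, using independent standard Gaussians. Energy is minus score, and a candidate succeeds if its score is at least $\tau$.

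Each noise term exceeds $1/\tau$ in absolute value with probability at most $k^{-3}$. Also, $1-\Phi(\tau\pm1/\tau)=\Theta(1/k)$. Thus, for a constant $K_1$, a group contains a success with probability at most $K_1/k$, and consists entirely of successes with probability at least $1/(K_1k)$. Add $k^2$ independent unit-variance decoys, each with success probability $2K_1b/k$. Then $n=2k^2$ and $\eta=\Omega(1/\log^2n)$.

Query one member of each group, and then finish the group with the largest observed score. With constant probability, all noise terms are at most $1/\tau$ in absolute value and some $\xi_i\ge\tau+3/\tau$. The chosen group then succeeds entirely. This policy earns $\Omega(k)$ with at most $2k$ queries.

While no group has been touched, a $b$-query plan earns at most $K_1b/k$ in expectation for each group it enters. Each decoy earns twice that. The $b$-step policy therefore queries only decoys while at least $b$ remain. If it has expected cost $c$, it reaches the groups with probability at most $c/(k^2-b)$, independently of their scores. The groups contain at most $K_1k$ successes in expectation. Its utility is thus at most
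$$\frac{2K_1b}{k}\,c+\frac{K_1k}{k^2-b}\,c=O(bc/k).\qquad\square$$

### A.6 Hardness under a hard cap

*Proof of Theorem 2.* Let $t=8C+2$, $\gamma=1/(8Ct)$, $k=\lceil\nu^\gamma\rceil$, and $M=k^{t-2}=k^{8C}$. Fix an integer $a$ with
$$\sqrt a-\sqrt{(1-1/t)(a+t+2)}\ge2.\tag{A.8}$$
Put $p=\lceil\ln^2\nu\rceil$, $B=kp+1$, and $\tau=\sqrt{2\ln(\nu^a\sqrt M)}$.

**Construction.** Given a hypergraph, assign each vertex $u$ an independent latent vector $\xi_u\sim\mathcal N(0,I_p)$. Each candidate has a score $X$, equal to a signal plus independent $\mathcal N(0,1/\ln\nu)$ noise.

- Each vertex $u$ has $p$ *probes*, whose signals are the coordinates of $\xi_u$.
- Each edge $e$ has $\nu^a$ candidates, with signals $\sum_{u\in e}\langle w_{e,i,u},\xi_u\rangle$ for $i\le\nu^a$.

The reduction draws the vectors $w_{e,i,u}\sim\mathcal N(0,I_p/(tp))$ independently, and they are part of the instance. The pool size satisfies $\nu\le n\le\nu^{O(1)}$, so $B\ge n^{c_0}$.

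By chi-square concentration, with probability $1-\nu^{-\omega(1)}$ we have $|w_{e,i,u}|^2=(1+o(1))/t$ and $|\xi_u|^2=(1+o(1))p$ simultaneously for all indices. Call such $w$ and $\xi$ *typical*. For typical $w$, all variances are at most $2$, so (A2) holds with $\eta\ge1/(2\ln n)$.

Place candidate $x$ at binary composition $z_x=x/(n+1)$. Let $\psi(z)=n(n+1)^2z(z-1)$, and put a reference phase of energy $\psi(z)$ at $0$, at $1$, and at each $z_x$. Set $E_x=\psi(z_x)+\tau-X_x$ and use zero tolerance. The reference at $z_x$ ensures that $Y_x=1$ implies $X_x\ge\tau$. Conversely, if all scores are at most $n$, every other phase lies on or above the tangent to $\psi$ at $z_x$. In that case, $Y_x=\mathbf 1\{X_x\ge\tau\}$.

Suppose the planner exists. A *trial* draws $w$ and a world, and runs the planner if $w$ is typical. The trial is a *hit* if the planner queries a score of at least $\tau$.

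**Dense case.** The dense set spans edges with at least $M\nu^a$ candidates. Given typical $\xi$, their signals are independent centered Gaussians over the choice of $w$, with variances $1+o(1)$. With probability $1-o(1)$, their maximum is at least
$$(1-o(1))\sqrt{2\ln(M\nu^a)}=\tau+\Omega(\sqrt{\ln\nu}).$$

Consider the policy that queries the $kp$ probes of the dense set and substitutes them for the latent coordinates to estimate these signals. It then queries the candidate with the largest estimate. There are polynomially many noise terms and estimation errors, each Gaussian with variance $O(1/\ln\nu)$, so all are $O(1)$ with probability $1-o(1)$. All scores are also at most $n$ with probability $1-o(1)$. The last query is then a hull member, and hence $\mathbb E_wV_B^\star\ge1-o(1)$.

The planner earns at most $B^C$ on a hit and nothing otherwise. Its guarantee therefore implies
$$\Pr(\text{hit})\ge\tfrac12B^{-2C}=k^{-2C-o(1)}.\tag{A.9}$$

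**Random case.** With probability $1-o(1)$, every set of $j\le\nu^{1/(4t)}$ vertices spans at most $8j$ edges. Indeed, the failure probability is at most $\sum_j\nu^j(j^t\nu^{-1/2})^{8j}\le\sum_{j\ge1}\nu^{-j}$. Fix a hypergraph with this property.

For an edge $e$ and $v\in e$, let $y_i=\sum_{u\in e\setminus\{v\}}\langle w_{e,i,u},\xi_u\rangle$. For typical $w$, the rest of the $i$th score has variance at most a deterministic $\beta^2=(1+o(1))/t$. Given $w$ and the latent vectors of $e\setminus\{v\}$, the probability that some score of $e$ reaches $\tau$ is at most
$$\Psi_{e,v}=\sum_{i\le\nu^a}\exp\big(-(\tau-y_i)_+^2/(2\beta^2)\big).$$
We claim that, with probability $1-O(1/\nu)$,
$$\Psi_{e,v}\le\nu^{o(1)}M^{-1/2}\quad\text{for all }e,v.\tag{A.10}$$

Given typical $\xi$, the $y_i$ are independent centered Gaussians with variance at most $\omega^2=(1-1/t)(1+o(1))$. A Gaussian integral, together with the tail bound for $y_i>\tau$, bounds the mean of each summand by
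$$2\exp\big(-\tau^2/(2(\beta^2+\omega^2))\big)=\nu^{-a+o(1)}M^{-1/2}.$$
There are at most $\nu^{a+t}$ triples $(e,v,i)$. With probability at least $1-\nu^{-2}$, all of them have $y_i\le\omega\sqrt{2(a+t+2)\ln\nu}$. By (A.8), every summand is then at most $\nu^{-(4-o(1))t}\le1/M$.

Let $\Psi'$ be the sum with each term truncated at $1/M$. Since $e^z\le1+2z$ on $[0,1]$, independence gives $\mathbb Ee^{M\Psi'}\le e^{2M\mathbb E\Psi'}$, conditionally on $\xi$. Hence $\Psi'\le2\mathbb E\Psi'+(t+2)(\ln\nu)/M$, except with probability $\nu^{-t-2}$. A union bound over the pairs $(e,v)$ proves (A.10).

Now fix typical $w$ and the planner's randomness. Before answering each query, expose the unexposed vertices on which it depends, one at a time. Exposing a vertex reveals its latent vector, the noise of its probes, and the noise of every edge that it completes. The planner's answers are functions of exposed variables, so each newly exposed variable is independent of the past.

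At most $tB^C\le\nu^{1/(4t)}$ vertices are exposed, so at most $8tB^C$ edges are completed. When $v$ completes $e$, that edge contains a score of at least $\tau$ with conditional probability at most $\Psi_{e,v}$. This bound is known before $v$ is exposed. Sum it over the completions at which (A.10) holds, and add the probability that (A.10) fails. Some probe reaches $\tau$ with probability at most $\nu^{1-a+o(1)}=O(1/\nu)$. Altogether,
$$\Pr(\text{hit})\le8tB^C\nu^{o(1)}M^{-1/2}+O(1/\nu)\le k^{-3C+o(1)}.\tag{A.11}$$

**The distinguisher.** Run $\lceil k^{5C/2}\rceil$ independent trials, and answer "dense" if any is a hit. By (A.9) and (A.11), this polynomial-time test is correct with probability $1-o(1)$ in both cases, contradicting DvR. □
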